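# Symmetric Linear Bandits with Hidden Symmetry: Removing the Ambient Dimension by Multiscale Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric linear bandit, the reward on $\mathbb R^d$ is invariant under a hidden group of coordinate permutations with at most $d_0$ orbits. Tran, Ta, Mandal and Tran-Thanh proved a regret bound of $\tilde O((K_xd_0/C_{\min})^{1/3}T^{2/3})$, where $K_x$ and $C_{\min}$ describe the geometry of the arms. We show that $K_x/C_{\min}=\Omega(d/\log d)$ whenever the arm set is closed under permutations, even for interval partitions. We then remove this dependence on $d$. Our algorithm recovers the earlier rate in general. On every permutation-invariant arm set in $[-1,1]^d$, it has regret $\tilde O(C_{\min}^{-1/3}d_0^{2/3}T^{2/3})$ for all pattern-avoiding classes of subexponential size, and it runs in polynomial time given linear optimisation over the arms. A refined form of the leading constant is optimal, up to logarithms, for each invariant arm set. We also prove the lower bound conjectured by Tran et al. and answer their question on adapting to well-separated partitions.

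## 1 Introduction

In a linear bandit, a learner repeatedly picks a vector in $\mathbb R^d$ and observes a noisy linear reward. Regret generally grows polynomially with $d$, so large problems need additional structure. Sparsity is the usual choice. Tran et al. [1] proposed hidden symmetry instead: the parameter is constant on the blocks of an unknown partition of the coordinates, which has at most $d_0$ blocks and belongs to a known class $\mathcal Q$.

Under the cardinality condition $\log|\mathcal Q|=O(d_0\log d)$, their main theorem gives

$$
\mathbf R_T=O\Big(R^{1/3}\sigma^{2/3}\Big(\frac{K_x\,d_0\log(dT)}{C_{\min}}\Big)^{1/3}T^{2/3}\Big).\tag{1}
$$

Here $R$ bounds the mean rewards, $\sigma$ is the noise level, $C_{\min}$ is the best minimum eigenvalue of a design, and $K_x$ bounds the squared projections of arms onto the models.

For sparse models with bounded features, $K_x=O(d_0)$. Partitions, however, have large blocks. On the cube $[-1,1]^d$ one has $K_x=d$, and (1) is vacuous for $T\le dd_0$. We show that the same happens on every arm set on which the permutations act, including budgeted allocations and assignments. This raises a question: *can hidden symmetry remove the dependence on $d$ when the arm set is itself symmetric?*

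Our contributions are the following.

1. **A stronger regret bound (Theorem 5).** For all arm sets and classes, we replace $K_x/C_{\min}$ by a constant that is never larger. For invariant arm sets in $[-1,1]^d$ and pattern-avoiding classes, we obtain $\tilde O(C_{\min}^{-1/3}d_0^{2/3}T^{2/3})$. When $C_{\min}$ is constant, the dependence on $d$ falls from $d^{1/3}$ to polylogarithmic. Non-nesting partitions are covered with a larger power of $d_0$.
2. **Polynomial time (Proposition 7).** The guarantee in [1] requires least squares over $d^{O(d_0)}$ models. For non-crossing partitions, our algorithm avoids this search on every arm set.
3. **Matching lower bounds (Theorems 11 and 12).** An explicit quantity gives the best constant in front of $T^{2/3}$ for each invariant arm set, up to logarithms. We also prove the bound $\Omega(C_{\min}^{-1/3}d_0^{2/3}T^{2/3})$ conjectured in [1].
4. **The cost of adaptation (Proposition 13).** Regret $\tilde O(\sqrt T)$ on well-separated instances forces worst-case regret $\tilde\Omega(T^{3/4})$.

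Complete proofs are in the appendices.

### 1.1 Related Work

**Symmetry in online learning.** The model, the bound (1), and the two open questions above are from [1]. We know of no later improvement of (1).

**Sparse linear bandits.** For $s$-sparse parameters, Hao et al. [2] identified the $T^{2/3}$ regime using arms that are informative but costly. Jang et al. [3] obtained the rate $(sT)^{2/3}$ with a sharper design constant and a matching lower bound. Schwartz et al. [4] attain this rate and $\sqrt{sdT}$ simultaneously when optimal arms are sparse. On the cube, sparse problems have regret $\tilde O(s\sqrt T)$ [5].

A piecewise constant vector is sparse in a Haar basis. After that change of basis, however, the $T^{2/3}$ bounds depend on constants of the transformed arm set, which these papers do not control. Our estimator follows PopArt [3] in using robust means, thresholding and a warm start. Its minimum-distance variant follows [6]. The new ingredients are the exploration design and its sharp analysis on every invariant arm set.

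**Multiscale measurements and lower bounds.** Wavelet thresholding is due to Donoho and Johnstone [7]. Sampling one Haar level at a time is used for private range queries [8]. Here each measurement must also be an arm. Our lower bounds combine the information–regret trade-off of [2] with the coordinatewise testing of Arias-Castro et al. [9]. The connection between pattern avoidance and Davenport–Schinzel sequences is classical [10].

## 2 Problem Setting

Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be compact and span $\mathbb R^d$. In round $t\le T$ the learner plays $x_t\in\mathcal X$ and sees $y_t=\langle x_t,\theta_\star\rangle+\eta_t$, with independent $\eta_t\sim\mathcal N(0,\sigma^2)$. The regret is

$$
\mathbf R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\langle x,\theta_\star\rangle-\langle x_t,\theta_\star\rangle\Big).
$$

Write $\|u\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,u\rangle|$, $u(S)=\sum_{i\in S}u_i$ and $\bar u=u([d])/d$. A *jump* of $u$ is an index $i<d$ with $u_i\ne u_{i+1}$. The notation $\tilde O$ hides powers of $\log(dT)$.

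**Groups and partitions.** The orbits of the hidden group form a partition $\pi$ of $[d]$. Its fixed-point subspace $F_\pi$ consists of the vectors that are constant on each block. Let $\mathcal Q$ be a class of $M$ partitions with at most $d_0\le d$ blocks, and put $\Theta=\bigcup_{\pi\in\mathcal Q}F_\pi$. We assume $\theta_\star\in\Theta$ and $\|\theta_\star\|_{\mathcal X}\le R$. The learner knows $\mathcal X,\mathcal Q,R,\sigma$ and $T$. The minimax regret is denoted by $\mathbf R_T^*$.

**Design constants.** With $\Pi$ denoting orthogonal projection and $\nu$ ranging over distributions on $\mathcal X$, the constants in (1) are

$$
K_x=\max_{x\in\mathcal X,\ \pi,\pi'\in\mathcal Q}\|\Pi_{F_\pi+F_{\pi'}}x\|_2^2,\qquad
C_{\min}=\max_\nu\lambda_{\min}(\mathbb E_\nu xx^\top).
$$

For a finite union of subspaces $U$, define

$$
\kappa(U)=\min_\nu\max_{u\in U\setminus\{0\}}\frac{\|u\|_{\mathcal X}^2}{\mathbb E_\nu\langle x,u\rangle^2}.
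$$

We call $\mathcal X$ *invariant* if it is closed under all permutations of the coordinates.

## 3 Impossibility Results for the Cardinality Condition

We first show that (1) is polynomial in $d$ on invariant arm sets.

**Proposition 1.** *If $\mathcal X$ is invariant and $\mathcal Q$ contains all partitions into two intervals, then $K_x/C_{\min}\ge d/(2\log(ed))$.*

For $R=\sigma=1$, the right side of (1) is therefore at least of order $(dd_0)^{1/3}T^{2/3}$. The next result shows that a bound on $|\mathcal Q|$ alone cannot remove the polynomial dependence.

**Proposition 2.** *For every $\mathcal X$ and $\mathcal Q$ with $\kappa(\Theta)\ge4$,*

$$
\mathbf R_T^*\ge\tfrac1{16}\min\big\{RT,\ \sigma\sqrt{\kappa(\Theta)T}\big\}.
$$

*If $d\ge8$ is a power of two and $\mathcal X=[-1,1]^d$, some class of $d-1$ two-block partitions has $\kappa(\Theta)\ge d-1$.*

An improvement must therefore use the shape of the partitions as well as their number.

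## 4 The Case of Structured Hidden Subgroups

### 4.1 The Probe-then-Commit Algorithm

The algorithm explores with random arms and attaches a vector of weights to each observation.

**Definition 3 (Probe).** A *probe of size $N$* is a random pair $(x,z)\in\mathcal X\times\mathbb R^N$ with $\mathbb Ez_a^2\le1$ for every $a$. Its matrix is $A=\mathbb E[zx^\top]$. It has *distortion* $\rho\ge1$ with decoder $\mathrm{Dec}$ if

$$
\theta\in\Theta,\quad \|\zeta-A\theta\|_\infty\le\tau
\quad\Longrightarrow\quad
\|\mathrm{Dec}(\zeta,\tau)-\theta\|_{\mathcal X}\le\rho\tau .
$$

**Algorithm 1 (Probe-then-Commit).** Set $L=\lceil8\log(2NT^2)\rceil$, $h=\max\{0,\lceil\log_2(R/\sigma)\rceil\}$ and $\hat\theta=0$. For $i=0,\dots,h$:

1. Put $B_i=2^{h-i}\sigma$. Put $n_i=\lceil36\rho^2\rceil$ if $i<h$, and $n_h=\lceil(\sigma\rho T/(RL))^{2/3}\rceil$.
2. Draw $Ln_i$ fresh independent copies $(x_t,z_t)$ of the probe and play the arms $x_t$.
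3. Average the vectors $z_t(y_t-\langle x_t,\hat\theta\rangle)$ in $L$ groups of size $n_i$. Let $\mu$ be the coordinatewise median of these averages.
4. Replace $\hat\theta$ by $\mathrm{Dec}(A\hat\theta+\mu,\ 3B_i/\sqrt{n_i})$.

Afterwards, play an arm maximising $\langle x,\hat\theta\rangle$. The algorithm stops as soon as $T$ rounds have been played.

### 4.2 Regret Analysis

#### 4.2.1 Assumptions

The first part of our theorem needs no further assumption. The strongest part uses the following two.

**Assumption A (Invariant arms).** The arm set $\mathcal X$ is invariant.

This holds automatically when the candidate symmetries map arms to arms and include all permutations preserving a partition into two intervals. For $d\ge3$, those permutations include every adjacent transposition.

**Assumption B (Few jumps).** Every vector in $\Theta$ has at most $k$ jumps, where $k\ge1$.

**Remark (Classes with few jumps).** Write a partition as its word of block labels. It *avoids* a pattern if no subsequence equals the pattern up to a bijective renaming of letters. We use two classical facts about words on $n$ letters without equal neighbours [10]. Such a word has length at most $2n-1$ if it avoids $abab$. By Szemerédi's bound, it has length $O_t(n\log^*n)$ if it avoids the alternation $abab\cdots$ of length $2t$.

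- Interval partitions have at most $d_0-1$ jumps.
- Non-crossing partitions, which avoid $abab$, have at most $2d_0-2$ jumps.
- Partitions avoiding a fixed pattern of length $t$ on at most two letters have $O_t(d_0\log^*d_0)$ jumps, because the alternation of length $2t$ contains that pattern.

If every forbidden pattern has at least three letters and $d_0\ge2$, the class contains all $2^{d-1}-1$ two-block partitions. It then has exponential size, and Proposition 2 applies. So Assumption B, with $k$ nearly linear in $d_0$, covers every class of subexponential size defined by forbidden patterns.

The definition of non-nesting printed in [1] forbids $abba$, so it is covered too. The usual definition is weaker, and we adopt it here. Join consecutive elements of each block by arcs. A partition is *non-nesting* if no arcs $(i,j),(i',j')$ satisfy $i<i'<j'<j$. Such partitions can have $d-1$ jumps, and we treat them separately.

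**Definition 4 (Multiscale constant).** For $1\le\ell\le d/2$, let $q_\ell=\lfloor d/(2\ell)\rfloor$. Cut the first $2\ell q_\ell$ coordinates into consecutive *slots* of length $2\ell$. Let $(D_\ell x)_a$ be the sum of $x$ over the first half of slot $a$ minus its sum over the second half. Set

$$
v_\ell=\max_{x\in\mathcal X}\frac{\|D_\ell x\|_2^2}{q_\ell},\qquad
b_\ell(k)=\max_{x\in\mathcal X}\max_{|S|\le k}\sum_{a\in S}|(D_\ell x)_a|,\qquad
\Lambda_k=\max_\ell\frac{b_\ell(k)}{\sqrt{v_\ell}}.
$$

Since $\mathcal X$ spans, $v_\ell>0$. Both $b_\ell(k)$ and $\Lambda_k$ are nondecreasing and subadditive in $k$, and $\Lambda_k\ge1$. For $k\le d/2$, the cube has $\Lambda_k=k$ and a Euclidean ball has $\Lambda_k^2=k\lfloor d/2\rfloor$.

#### 4.2.2 Main Regret Upper Bound

**Theorem 5 (Regret upper bound).** *With a suitable probe, Algorithm 1 satisfies*

$$
\mathbf R_T=O\Big(R^{1/3}\sigma^{2/3}\,\Gamma^{1/3}\,T^{2/3}+R\,\Gamma\log(2+R/\sigma)\Big)\tag{2}
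$$

*with an absolute implied constant, in each of the following cases.*

*(a) For every $\mathcal X$ and $\mathcal Q$, with $\Gamma=\kappa(\Theta-\Theta)\,(d_0+\log(MT))$. Moreover, $\kappa(\Theta-\Theta)\le\min\{d,K_x/C_{\min}\}$.*

*(b) Under Assumptions A and B, with $\Gamma=\Lambda_k^2\log^3(d)\log(dT)$.*

*(c) Under Assumption A, for non-nesting partitions, with $\Gamma=d_0^8\Lambda_2^2\log^3(d)\log(dT)$.*

*For every invariant $\mathcal X\subset[-1,1]^d$ and every $k\ge1$, one has $\Lambda_k^2\le4k^2/C_{\min}$.*

Under the cardinality condition, the leading term in (a) is at most (1). The second term of (2) is a burn-in cost. The bound (1) does not display one, but the lemma behind it requires $\Omega(K_x^2d_0C_{\min}^{-2}\log(dT))$ exploration rounds.

When $R=\sigma=1$, the burn-in can be dropped, since $\mathbf R_T\le2T$ and $\min\{T,\Gamma\}\le\Gamma^{1/3}T^{2/3}$. The remark above then gives the following.

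**Corollary 6.** *Let $R=\sigma=1$ and let $\mathcal X\subset[-1,1]^d$ be invariant. For interval or non-crossing partitions,*

$$
\mathbf R_T=O\big(C_{\min}^{-1/3}\,d_0^{2/3}\,T^{2/3}\,\log(d)\log^{1/3}(dT)\big).
$$

*For partitions avoiding any fixed pattern on at most two letters, the same holds with an extra factor $(\log^*d_0)^{2/3}$ and a constant depending on the pattern.*

**Proposition 7 (Computation).**

*(i) In case (b), Algorithm 1 can be run in polynomial time with $O(d\log d)$ linear optimisations over $\mathcal X$, at the cost of multiplying $\Gamma$ by $\log(ed)$.*

*(ii) Let $\mathcal X$ be arbitrary, and let $\mathcal Q$ consist of all interval partitions, or all non-crossing partitions, with at most $d_0\ge4$ blocks. Given a sampler for a design attaining $C_{\min}$ and its second-moment matrix, Algorithm 1 achieves (2) in polynomial time with $\Gamma=K_xd_0C_{\min}^{-1}\log^2(d)\log(dT)$.*

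**Remark (Why a new design is needed).** On the cube, let $\theta_\star$ equal $1/d$ on the left half and $-1/d$ on the right half. Independent random signs attain $C_{\min}$, yet they produce a signal of order only $d^{-1/2}$. An arm that is constant on each half can produce a signal of size one. Exploration must therefore correlate coordinates at all scales, and it must do so without leaving $\mathcal X$.

**Proof sketch of Theorem 5(b).** There are three steps.

**Step 1 - From distortion to regret.** Each preliminary stage halves the error. The last stage balances exploration against commitment.

**Lemma 8.** *For a probe of distortion $\rho$, Algorithm 1 satisfies*

$$
\mathbf R_T\le8(RL)^{1/3}(\sigma\rho T)^{2/3}+74(h+1)RL\rho^2 .
$$

**Step 2 - Measuring Haar coefficients with permuted arms.** Starting from $[d]$, split each interval $I$ with $|I|\ge2$ into a left part $I^-$ of size $\lfloor|I|/2\rfloor$ and a right part $I^+$. Let $\mathcal T_j$ be the set of intervals split at depth $j$, where $0\le j<\lceil\log_2d\rceil$. Put $H=\lceil\log_2d\rceil+1$ and

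$$
\beta_I(u)=\frac{u(I^-)}{|I^-|}-\frac{u(I^+)}{|I^+|}.
$$

To measure depth $j$, we take one arm and randomly swap groups of its entries between $I^-$ and $I^+$, independently for all $I\in\mathcal T_j$.

**Lemma 9.** *Under Assumption A there is a probe of size $d$ whose matrix $A$ is invertible, with rows that are nonzero multiples of the functionals $u\mapsto\bar u$ and $\beta_I$, and which has the following property. Let $k\ge1$, $x\in\operatorname{conv}\mathcal X$ and $u\in\mathbb R^d$. If each $\mathcal T_j$ contains at most $k$ intervals with $\beta_I(x)\beta_I(u)\ne0$, then*

$$
|\langle x,u\rangle|\le2H^{3/2}\Lambda_k\|Au\|_\infty .
$$

**Step 3 - Controlling all scales by the finest one.** Sorting an arm transfers its variance to coarser scales. At the scales where this transfer fails, only a few slots remain.

**Lemma 10.** *Let $K_{\rm sp}=\max_{x\in\mathcal X}\max_{|S|\le2k}\sum_{i\in S}x_i^2$. Under Assumption A,*

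$$
\Lambda_k^2\le\min\{2kK_{\rm sp}/C_{\min},\ kd/2\}.
$$

Thus $K_x$ is replaced by the value it takes in a $k$-sparse problem, however large the blocks are.

## 5 Matching Regret Lower Bounds

The first lower bound holds for each invariant arm set separately. In this section $c>0$ is an absolute constant.

**Theorem 11 (Every invariant arm set).** *Let $\mathcal X$ be invariant, and let $\mathcal Q$ contain all interval partitions with at most $d_0\ge4$ blocks. Then*

$$
\mathbf R_T^*\ge\frac c{\log d_0}\min\{RT,\ \sigma\Lambda_{d_0}\sqrt T\}.
$$

For $R=\sigma=1$ and $T=\lceil\Lambda_{d_0}^2\rceil$, this is $\Omega((\Lambda_{d_0}T)^{2/3}/\log d_0)$. For interval and non-crossing partitions, Theorem 5(b) gives $\tilde O((\Lambda_{d_0}T)^{2/3})$ at all horizons. So on no invariant arm set can the constant in a $T^{2/3}$ bound, valid for all $T$, be improved by more than logarithms. The horizon at which learning becomes possible is $\tilde\Theta(\Lambda_{d_0}^2)$. In particular, polynomial dependence on $d$ is unavoidable on Euclidean balls.

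The second lower bound shows that the exponent $2/3$ is also necessary. For $m\in[d]$, let $\mathcal B_m=\{w\in[0,1]^d:\sum_iw_i\le m\}$.

**Theorem 12 (Cube and budgeted allocations).** *Let $\mathcal X=\mathcal B_m$, or let $\mathcal X=[-1,1]^d$ and $m=d$. Then $m/(6d)\le C_{\min}\le m/d$. If $3\le d_0\le\min\{m,d/4\}$ and $\mathcal Q$ contains all interval partitions with at most $d_0$ blocks, then*

$$
\mathbf R_T^*\ge c\min\Big\{RT,\ \ R^{1/3}\sigma^{2/3}C_{\min}^{-1/3}(d_0T)^{2/3},\ \ \sigma\sqrt{dd_0T}\Big\}.
$$

The middle term is the lower bound conjectured in [1]. Together with Corollary 6, it determines the minimax regret on these arm sets for interval and non-crossing partitions. For $R=\sigma=1$ and $T\le dm^2/d_0$,

$$
\mathbf R_T^*=\tilde\Theta\big(\min\{T,\ C_{\min}^{-1/3}(d_0T)^{2/3}\}\big).
$$

On the cube, three hidden intervals thus force regret $T^{2/3}$, whereas sparsity allows $\sqrt T$ [5].

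## 6 The Cost of Adapting to Well-Separated Partitions

An instance is $\varepsilon_0$-separated if the values on distinct blocks differ by at least $\varepsilon_0$. Tran et al. ask whether one algorithm can have regret of order $\sqrt T$ when $\varepsilon_0\ge T^{-1/4}$ and of order $T^{2/3}$ always. They obtain $T^{3/4}$ in place of $T^{2/3}$. Among bounds polylogarithmic in $d$, that exponent is optimal, even when all constants in (1) are bounded.

**Proposition 13.** *Let $R=\sigma=1$ and let $d\ge16$ be even. There are an invariant arm set, a class of $d$ non-crossing partitions with $d_0=3$, $K_x\le9$ and $C_{\min}\ge1$, and a $\frac18$-separated instance $\theta_0$ with the following property. For $1\le B\le d/16$, every policy with regret at most $B$ on $\theta_0$ has regret at least $T/(16\sqrt B)$ on another instance.*

Taking $d=16T$ and $B=\tilde O(\sqrt T)$ gives worst-case regret $\tilde\Omega(T^{3/4})$.

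## 7 Conclusion and Future Work

On bounded, well-conditioned invariant arm sets, multiscale exploration gives regret polylogarithmic in $d$ for interval, non-crossing and non-nesting partitions. For the first two classes, the algorithm is efficient and its constant is nearly optimal on each invariant arm set.

Several gaps remain. We have not optimised the logarithms. For non-nesting partitions, we claim neither the optimal power of $d_0$ nor an efficient decoder. Theorem 11 identifies the best constant in a $T^{2/3}$ bound, but it does not give the minimax regret of every invariant arm set at every horizon.

## Appendix A. Impossibility Results for the Cardinality Condition

All our lower bounds use one standard inequality. For a fixed policy and a statistic $W\in[0,1]$ of the history, the chain rule for relative entropy and Pinsker's inequality [11, Chapters 14–15] give

$$
\mathbb E_{\theta'}W\le\mathbb E_\theta W+\frac1{2\sigma}\Big(\mathbb E_\theta\sum_{t=1}^T\langle x_t,\theta-\theta'\rangle^2\Big)^{1/2}.\tag{3}
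$$

By Jensen's inequality, (3) may be averaged over a random triple $(\theta,\theta',W)$, with the average taken inside the square root.

**Proof of Proposition 1.** Taking the trace of the second-moment matrix of an optimal design shows that some arm has $\|x\|_2^2\ge dC_{\min}$. Replacing $\mathcal X$ by $-\mathcal X$ if necessary, assume that its positive entries carry at least half of this sum. By invariance, assume $x_1\ge\dots\ge x_d$.

Each indicator $\mathbf 1_{[i]}$ lies in $\Theta$. Hence, whenever $x_i>0$,

$$
K_x\ge\frac{(x_1+\dots+x_i)^2}{i}\ge ix_i^2 .
$$

Dividing by $i$ and summing gives $dC_{\min}/2\le K_x\log(ed)$. ∎

**Proof of Proposition 2.** Write $\kappa=\kappa(\Theta)$ and $U=\{u\in\Theta:\max_x\langle x,u\rangle=\|u\|_{\mathcal X}=1\}$. This set is compact, and every nonzero vector of $\Theta$ is a multiple of one of its elements. By the minimax theorem for continuous payoffs on compact sets, there is a distribution $p$ on $U$ with $\mathbb E_{u\sim p}\langle x,u\rangle^2\le1/\kappa$ for every arm $x$.

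Let $\Delta=\min\{R,\frac\sigma4\sqrt{\kappa/T}\}$ and $W_u=T^{-1}\sum_t\langle x_t,u\rangle\in[-1,1]$. Applying (3) to $(1+W_u)/2$, with $\theta=0$ and $\theta'=\Delta u$, gives

$$
\mathbb E_{u\sim p}\,\mathbb E_{\Delta u}W_u\le\frac1{\sqrt\kappa}+\frac\Delta\sigma\sqrt{\frac T\kappa}\le\frac34 .
$$

The average regret is therefore at least $\Delta T/4$, which proves the first claim.

For the second, let $\chi_1,\dots,\chi_{d-1}$ be the nonconstant rows of the Walsh–Hadamard matrix. Their signs define $d-1$ two-block partitions. On the cube, $\|\chi_a/d\|_{\mathcal X}=1$ and $\sum_a\langle x,\chi_a/d\rangle^2\le\|x\|_2^2/d\le1$. Thus $\kappa(\Theta)\ge d-1$. ∎

## Appendix B. The Case of Structured Hidden Subgroups

### B.1 From Distortion to Regret

**Proof of Lemma 8.** Condition on the past at the start of stage $i$, and suppose $\|\hat\theta-\theta_\star\|_{\mathcal X}\le B_i$. This holds for $i=0$ because $B_0\ge R$.

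The variable $z_a(y-\langle x,\hat\theta\rangle)$ has mean $(A(\theta_\star-\hat\theta))_a$ and second moment at most $B_i^2+\sigma^2\le2B_i^2$. By Chebyshev's inequality, a group average misses this mean by more than $\tau=3B_i/\sqrt{n_i}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}$.

So, except with probability $Ne^{-L/8}$, the new estimate has error at most $3\rho B_i/\sqrt{n_i}$. For $i<h$ this is at most $B_{i+1}$. At most $T$ stages are completed, so the total failure probability is at most $1/T$.

If no stage fails, each greedy round costs at most $2\|\hat\theta-\theta_\star\|_{\mathcal X}\le6\rho\sigma/\sqrt{n_h}$. Any round costs at most $2R$. Therefore

$$
\mathbf R_T\le2RL(37h\rho^2+n_h)+\frac{6\rho\sigma T}{\sqrt{n_h}}+2R .
$$

Substituting $n_h$ proves the lemma. ∎

We also record a simple way to obtain a decoder. Suppose that

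$$
\|u\|_{\mathcal X}\le C\|Au\|_\infty\quad\text{for all }u\in\Theta-\Theta .\tag{4}
$$

Let the decoder return a vector $\theta'\in\Theta$ with $\|\zeta-A\theta'\|_\infty\le\tau$, or zero if there is none. By the triangle inequality, it has distortion $2C$.

### B.2 Measuring Haar Coefficients with Permuted Arms

**Proof of Lemma 9.** The vectors representing $u\mapsto\bar u$ and the $d-1$ functionals $\beta_I$ are pairwise orthogonal. With $\lambda_I=|I^-||I^+|/|I|$, Parseval's identity reads

$$
\langle x,u\rangle=d\,\bar x\,\bar u+\sum_I\lambda_I\beta_I(x)\beta_I(u).\tag{5}
$$

Let $\ell_j=\max\{1,\lfloor d/2^{j+1}\rfloor\}$. For $I\in\mathcal T_j$, both $I^-$ and $I^+$ have size $\ell_j$ or $\ell_j+1$. The intervals of $\mathcal T_j$ are disjoint, so $|\mathcal T_j|\le q_{\ell_j}$. Also $\lambda_I\le|I|/4\le\ell_j$.

*Construction.* Index the coordinates of $z$ by the split intervals and one extra symbol $*$. Choose uniformly one of $H$ options, namely a depth $j$ or the symbol $*$. Coordinates of $z$ not specified below are zero.

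For the option $*$, let $w^*$ be an arm maximising $|\bar x|$. Let $x$ be a uniformly random permutation of $w^*$, and put $z_*=\sqrt H$. Then $\mathbb Ez_*^2=1$ and

$$
(Au)_*=\frac{d\,\bar w^*\,\bar u}{\sqrt H}.\tag{6}
$$

Here $\bar w^*\ne0$ because $\mathcal X$ spans.

For depth $j$, put $\ell=\ell_j$ and let $w$ be an arm attaining $v=v_\ell$. Draw the following independently:

- a uniform injection $a:\mathcal T_j\to[q_\ell]$;
- for each $I\in\mathcal T_j$, a uniform ordered $\ell$-tuple of distinct points in $I^-$, and another in $I^+$;
- for each $I\in\mathcal T_j$, a uniform sign $\xi_I$.

If $\xi_I=1$, write the first half of slot $a(I)$ of $w$ on the tuple in $I^-$, and the second half on the tuple in $I^+$. If $\xi_I=-1$, exchange the two halves. Write the unused entries of $w$ on the unused positions in their original order. The result $x$ is a permutation of $w$, so it is an arm. Put

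$$
z_I=\sqrt{H/v}\;\xi_I\,(D_\ell w)_{a(I)}\qquad(I\in\mathcal T_j).
$$

Depth $j$ has probability $1/H$ and $a(I)$ is uniform, so $\mathbb Ez_I^2=1$.

*The matrix.* Fix $I\in\mathcal T_j$, and condition on depth $j$ and on all draws except $\xi_I$. Let $w',w''$ be the halves of slot $a(I)$, and let $(i_r),(i'_r)$ be the two tuples. Only the entries on these tuples depend on $\xi_I$. The conditional mean of $\xi_I\langle x,u\rangle$ is therefore

$$
\frac12\sum_{r=1}^{\ell}(w'_r-w''_r)(u_{i_r}-u_{i'_r}).
$$

Averaging over the tuples gives $\frac12(D_\ell w)_{a(I)}\beta_I(u)$. Multiplying by $\sqrt{H/v}\,(D_\ell w)_{a(I)}$ and averaging over $a(I)$ and the option gives

$$
(Au)_I=\frac12\sqrt{\frac{v_{\ell_j}}H}\;\beta_I(u).\tag{7}
$$

By (6) and (7), the rows of $A$ are nonzero and orthogonal, so $A$ is invertible.

*The inequality.* We claim that for $x\in\operatorname{conv}\mathcal X$ and $S\subset\mathcal T_j$ with $|S|\le k$,

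$$
\sum_{I\in S}\lambda_I|\beta_I(x)|\le b_{\ell_j}(k).\tag{8}
$$

By convexity it suffices to take $x\in\mathcal X$. For uniform $\ell_j$-subsets $U_I^\pm\subset I^\pm$,

$$
\lambda_I|\beta_I(x)|\le\ell_j|\beta_I(x)|\le\mathbb E\,|x(U_I^-)-x(U_I^+)|.
$$

For each outcome these subsets are disjoint, so one permutation moves all the pairs onto distinct slots. By invariance, the sum of the absolute differences is at most $b_{\ell_j}(k)$. This proves (8).

By (6), the first term of (5) has absolute value at most $\sqrt H\|Au\|_\infty$. By (7) and (8), each of the $H-1$ depths contributes at most $2\sqrt H\Lambda_k\|Au\|_\infty$. Since $\Lambda_k\ge1$, the lemma follows. ∎

### B.3 Controlling All Scales

**Proof of Lemma 10.** Write $K=K_{\rm sp}$. We have

$$
b_\ell(k)^2\le kq_\ell v_\ell,\qquad b_\ell(k)^2\le2kK\ell^2 .\tag{9}
$$

The first inequality is Cauchy–Schwarz, and it gives $\Lambda_k^2\le kd/2$. For the second, split the coordinates of at most $k$ slots into $\ell$ groups of size at most $2k$. On each group, an arm has $\ell_1$-norm at most $\sqrt{2kK}$.

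Each row of $D_1$ has squared norm $2$, so averaging over an optimal design gives $v_1\ge2C_{\min}$. Let $w$ attain $v_1$. By invariance, we may assume that $\delta=D_1w$ satisfies $\delta_1\ge\dots\ge\delta_{q_1}\ge0$. Note that $\delta_1^2\le2K$.

Fix $\ell$, so that $q_\ell=\lfloor q_1/\ell\rfloor$. For each $a\le q_\ell$, take the pairs of entries of $w$ numbered $(a-1)\ell+1,\dots,a\ell$. Move their larger members to the first half of slot $a$ at scale $\ell$, and their smaller members to the second half. The resulting arm $\tilde w$ has $(D_\ell\tilde w)_a\ge\ell\delta_{a\ell}$. By monotonicity of $\delta$,

$$
q_\ell v_\ell\ge\ell^2\sum_{a=1}^{q_\ell}\delta_{a\ell}^2
\ge\ell\sum_{i=\ell}^{q_1}\delta_i^2
\ge2\ell\,(q_1C_{\min}-\ell K).
$$

If $\ell K\le q_1C_{\min}/2$, this gives $v_\ell\ge\ell^2C_{\min}$, and we use the second inequality of (9). Otherwise $q_\ell\le q_1/\ell<2K/C_{\min}$, and we use the first. In both cases $b_\ell(k)^2/v_\ell\le2kK/C_{\min}$. ∎

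### B.4 Regret Upper Bound

**Proof of Theorem 5.** The last claim follows from Lemma 10, since $K_{\rm sp}\le2k$ on $[-1,1]^d$. By Lemma 8, it remains to find a probe with $\rho^2L=O(\Gamma)$ in each case.

**(a)** Let $\kappa=\kappa(\Theta-\Theta)$. For $u\in\Theta-\Theta$ we have $\|u\|_{\mathcal X}^2\le K_x\|u\|_2^2$, so $\kappa\le K_x/C_{\min}$. The Kiefer–Wolfowitz theorem [11, Chapter 21] provides a design whose second-moment matrix $V$ satisfies $x^\top V^{-1}x\le d$ on $\mathcal X$. By Cauchy–Schwarz, $\kappa\le d$.

Now let $\nu$ attain $\kappa$, and put $V=\mathbb E_\nu xx^\top$. On each $F_\pi+F_{\pi'}$, the function $\|u\|_V=(u^\top Vu)^{1/2}$ is a Euclidean norm. Choose a $\frac12$-net of its unit sphere with at most $5^{2d_0}$ points. Draw $x\sim\nu$ and put $z_a=\langle x,a\rangle$ for every point $a$ of these nets.

This is a probe of size at most $M^25^{2d_0}$. For $u\in\Theta-\Theta$,

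$$
\|Au\|_\infty=\max_a|a^\top Vu|\ge\frac{\|u\|_V}2\ge\frac{\|u\|_{\mathcal X}}{2\sqrt\kappa}.
$$

By (4), we may take $\rho=4\sqrt\kappa$.

**(b)** Use the probe of Lemma 9. The decoder sets to zero every entry of $\zeta$ of absolute value at most $\tau$, and then applies $A^{-1}$.

Let $\theta\in\Theta$ satisfy $\|\zeta-A\theta\|_\infty\le\tau$, and let $u=\mathrm{Dec}(\zeta,\tau)-\theta$. Then $\|Au\|_\infty\le2\tau$, and $\beta_I(u)=0$ whenever $\beta_I(\theta)=0$. If $\beta_I(\theta)\ne0$, then $\theta$ has a jump inside $I$. This happens for at most $k$ intervals at each depth. Lemma 9 therefore gives $\rho=4H^{3/2}\Lambda_k$.

**(c)** We first show that non-nesting partitions are piecewise periodic. Let $f(i)$ be the next element in the block of $i$. Non-nesting means that $f$ is an increasing bijection from the points that are not block maxima to the points that are not block minima.

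Let $G$ be an interval containing no block minimum or maximum. We claim that for some $p\le d_0$, the points $i$ and $i+p$ share a block whenever both lie in $G$. If $|G|\le d_0$, take $p=d_0$. Otherwise let $i_0=\min G$. Two of $i_0,\dots,i_0+d_0$ share a block, so monotonicity gives $p:=f(i_0)-i_0\le d_0$. The interval $G$ lies in both the domain and the range of $f$. Since $f$ is an increasing bijection, induction gives $f(i)=i+p$ whenever $i,i+p\in G$. This proves the claim.

Now let $u\in F_\pi+F_{\pi'}$. The two partitions have at most $4d_0$ block endpoints, including $1$ and $d$. Removing them leaves at most $4d_0$ intervals, and on each of these $u$ has a period of at most $d_0^2$. Hence $[d]$ splits into at most $8d_0^3$ arithmetic progressions $P$, each with difference at most $d_0^2$, on which $u$ is constant. Singletons count as progressions.

For $p\le d_0^2$, order $[d]$ first by residue modulo $p$ and then by size. A progression of difference $p$ is an interval in this order. Let $A^{(p)}$ be the matrix of the probe of Lemma 9 for this order. Our probe draws $p$ uniformly, uses the corresponding probe on its own block of $d$ coordinates of $z$, and multiplies its weights by $d_0$. It has size $d_0^2d$, and

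$$
\|Au\|_\infty=d_0^{-1}\max_p\|A^{(p)}u\|_\infty .
$$

Put $u^\circ=u-\bar u\mathbf 1$. For an arm $x$,

$$
\langle x,u\rangle=d\,\bar x\,\bar u+\sum_P\Big(\frac{x(P)}{|P|}-\bar x\Big)u^\circ(P).
$$

Fix $P$, and let $\alpha,\alpha'$ be the averages of $x$ on $P$ and on its complement. The vector $x^P=\alpha\mathbf 1_P+\alpha'\mathbf 1_{P^c}$ is an average of permutations of $x$, so it lies in $\operatorname{conv}\mathcal X$. It has at most two jumps in the order $p$ associated with $P$. Since $\bar x$ lies between $\alpha$ and $\alpha'$, Lemma 9 gives

$$
|(\alpha-\bar x)u^\circ(P)|\le|(\alpha-\alpha')u^\circ(P)|=|\langle x^P,u^\circ\rangle|\le2H^{3/2}\Lambda_2\|A^{(p)}u\|_\infty .
$$

The last step also uses $\|A^{(p)}u^\circ\|_\infty\le\|A^{(p)}u\|_\infty$, which follows from (6) and (7). Sum over $P$ and bound $|d\bar x\bar u|$ by (6). This yields (4) with $C=18d_0^4H^{3/2}\Lambda_2$. ∎

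### B.5 Computation

**Proof of Proposition 7.** (i) Once the arms used in Lemma 9 are known, sampling the probe and applying $A$ or $A^{-1}$ take $O(d)$ operations. The arm $w^*$ takes two linear optimisations.

At scale $\ell$, invariance gives $b_\ell(r)=\max_x\sum_{a\le r}(D_\ell x)_a$ for $r\le q_\ell$. This is one linear optimisation, and its maximiser $x^r$ satisfies $\|D_\ell x^r\|_2^2\ge b_\ell(r)^2/r$. For any arm $x$, the $r$-th largest absolute entry of $D_\ell x$ is at most $b_\ell(r)/r$. Hence

$$
q_\ell v_\ell\le\sum_{r\le q_\ell}\frac{b_\ell(r)^2}{r^2}\le\log(ed)\max_r\|D_\ell x^r\|_2^2 .
$$

In the construction of Lemma 9, use the best $x^r$ as $w$, and replace $v_\ell$ by $\tilde v_\ell=\|D_\ell w\|_2^2/q_\ell$. The proofs are unchanged. They give the computable distortion

$$
\rho=4H^{3/2}\max_j\frac{b_{\ell_j}(k)}{\sqrt{\tilde v_{\ell_j}}}\le4H^{3/2}\Lambda_k\sqrt{\log(ed)} .
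$$

(ii) Let $(\psi_a)$ be the orthonormal Haar basis underlying (5). Draw $x$ from the given design, whose second-moment matrix is $V$, and put $z_a=\sqrt{C_{\min}}\,\psi_a^\top V^{-1}x$. Then $\mathbb Ez_a^2\le1$ and $(Au)_a=\sqrt{C_{\min}}\langle\psi_a,u\rangle$.

Decode by thresholding, as in (b). The error is a combination of at most $2d_0H$ basis vectors, with coefficients at most $2\tau/\sqrt{C_{\min}}$ in absolute value. Each basis vector has at most three jumps, so any combination of $g=\lfloor(d_0-1)/3\rfloor$ of them lies in $\Theta$. A group of at most $g$ error terms therefore has $\mathcal X$-norm at most $2\tau\sqrt{gK_x/C_{\min}}$. There are $O(H)$ groups, so $\rho=O(H\sqrt{d_0K_x/C_{\min}})$. Lemma 8 completes the proof. ∎

## Appendix C. Matching Regret Lower Bounds

**Proof of Theorem 11.** Let $k=\lfloor(d_0-1)/3\rfloor$. Then $d_0\le6k$, so $\Lambda_{d_0}\le6\Lambda_k$. Fix a scale $\ell$ attaining $\Lambda_k$ and drop it from the notation.

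*Choosing the support size.* Put $k_0=\min\{k,\lceil q/2\rceil\}$. Subadditivity gives $b(k_0)\ge b(k)/2$. The sequence $k_{i+1}=\lfloor3k_i/4\rfloor$ reaches zero within $G=1+\log_{4/3}k$ steps, and $b(0)=0$. By telescoping, some $1\le r\le k_0$ satisfies

$$
b(r)-b(\lfloor3r/4\rfloor)\ge\frac{b(k)}{2G}.\tag{10}
$$

*Instances.* Let $\varepsilon=\min\{R/b(k),\ \sigma/(8\sqrt{Tv})\}$. For $\omega\in\{0,\pm1\}^q$ with at most $r$ nonzero entries, put $\theta_\omega=\varepsilon D^\top\omega$. This vector has at most $3r\le d_0-1$ jumps and $\mathcal X$-norm at most $R$, so it is admissible.

Permuting slots and exchanging their halves preserves $\mathcal X$. So when $\omega$ has exactly $r$ nonzero entries, the optimal reward is $\varepsilon b(r)$.

Say that slot $a$ is *hit* in round $t$ if $\omega_a(Dx_t)_a>0$. A round with at most $3r/4$ hits has mean reward at most $\varepsilon b(\lfloor3r/4\rfloor)$.

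*Counting hits.* Draw $\omega'$ uniformly with $r-1$ nonzero entries. Draw $a$ uniformly outside its support, draw a uniform sign $\xi$, and put $\omega=\omega'+\xi e_a$. Given $\omega$, the index $a$ is uniform on the support of $\omega$.

Let $W$ be the fraction of rounds with $\xi(Dx_t)_a>0$. Under $\theta_{\omega'}$ the history is independent of $\xi$, so the average of $W$ is at most $1/2$. There are at least $q/2$ choices of $a$, so the average of $(Dx)_a^2$ is at most $2v$ for every arm $x$. By (3), the average of $W$ under $\theta_\omega$ is at most

$$
\frac12+\frac{\varepsilon\sqrt{2Tv}}{2\sigma}\le\frac58 .
$$

A uniformly random round thus has at most $5r/8$ hits in expectation. By Markov's inequality, it has at most $3r/4$ hits with probability at least $1/6$. By (10), the average regret is at least

$$
\frac{T\varepsilon b(k)}{12G}=\frac1{12G}\min\Big\{RT,\ \frac{\sigma\Lambda_k\sqrt T}8\Big\}.\qquad∎
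$$

**Proof of Theorem 12.** The cube has $C_{\min}=1$. On $\mathcal B_m$ we have $\|w\|_2^2\le m$, so $C_{\min}\le m/d$. For the other direction, put $m'=\min\{m,\lfloor d/2\rfloor\}\ge m/3$. The uniform distribution on binary vectors with $m'$ ones has second-moment eigenvalues $m'^2/d$ and $m'(d-m')/(d(d-1))$. Both are at least $m/(6d)$.

*Instances.* Take $\mathcal X=\mathcal B_m$ and $k=\lfloor(d_0-1)/2\rfloor$, so that $d_0/4\le k\le\min\{m,d/8\}$. Set

$$
\varepsilon=\min\Big\{\frac R{8k},\ \frac\sigma4\sqrt{\frac d{kT}},\ \Big(\frac{\sigma^2Rd}{16mkT}\Big)^{1/3}\Big\},\qquad
\gamma=\min\Big\{\frac\varepsilon4,\frac R{4m}\Big\},\qquad B=\frac{k\varepsilon T}4 .
$$

It suffices to prove $\mathbf R_T^*\ge B$. For $|S|\in\{k-1,k\}$, let

$$
\theta_S=\varepsilon\mathbf 1_S-(\gamma+\varepsilon|S|/d)\mathbf 1 .
$$

This vector has at most $2k\le d_0-1$ jumps, and $\|\theta_S\|_{\mathcal X}\le\varepsilon k+\gamma m\le3R/8$. Its entries are at least $\varepsilon/2$ on $S$ and at most $-\gamma$ elsewhere. So $\mathbf 1_S$ is optimal, and the gap of an arm $w$ is at least

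$$
\frac\varepsilon2\sum_{a\in S}(1-w_a)+\gamma\sum_{a\notin S}w_a .\tag{11}
$$

*Low regret limits information.* Suppose a policy has regret less than $B$ on all these instances. Draw $S'$ uniformly of size $k-1$, draw $a$ uniformly outside it, and put $S=S'\cup\{a\}$. Let $W=T^{-1}\sum_tw_{t,a}$, where $w_t$ is the arm played in round $t$.

By (11), $\mathbb E_{\theta_{S'}}\sum_t\sum_{i\notin S'}w_{t,i}\le B/\gamma$. There are at least $d/2$ choices of $a$. Hence the average of $\mathbb E_{\theta_{S'}}W$ is at most

$$
\frac{2B}{\gamma dT}=\max\Big\{\frac{2k}d,\ \frac{2k\varepsilon m}{Rd}\Big\}\le\frac14 .
$$

Next, $\langle w,\theta_S-\theta_{S'}\rangle=\varepsilon(w_a-\bar w)$, and

$$
\sum_i(w_i-\bar w)^2\le\sum_iw_i\le k+\sum_{i\notin S'}w_i .
$$

Since $kT\le B/\gamma$, the averaged quantity under the square root in (3) is at most

$$
\frac{2\varepsilon^2}d\Big(kT+\frac B\gamma\Big)\le\frac{\varepsilon^3kT}{d\gamma}
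=\max\Big\{\frac{4\varepsilon^2kT}d,\ \frac{4\varepsilon^3kTm}{dR}\Big\}\le\frac{\sigma^2}4 .
$$

By (3), the average of $\mathbb E_{\theta_S}W$ is at most $1/2$. Given $S$, the index $a$ is uniform on $S$. By (11), the average regret is then at least $\frac\varepsilon2\cdot kT\cdot\frac12=B$, a contradiction.

*The cube.* Take $m=d$, write $x=2w-\mathbf 1$, and use the parameters $\theta_S/2$. Then $\langle x,\theta_S/2\rangle=\langle w,\theta_S\rangle+\gamma d/2$. The shift does not depend on $S$ or $w$, and it is at most $R/8$. These instances are therefore admissible, and the same argument applies. ∎

## Appendix D. The Cost of Adapting to Well-Separated Partitions

**Proof of Proposition 13.** Following the idea of informative but costly arms [2], take

$$
\mathcal X=\{0,e_1,\dots,e_d\}\cup\Big\{\xi+d^{-1/2}\mathbf 1:\ \xi\in\{\pm1\}^d,\ \textstyle\sum_i\xi_i=0\Big\}.
$$

Call the arms in the second set *dense*. Let $\mathcal Q$ consist of the partitions in which $d$ and at most one other point are singletons, and the remaining points form one block.

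The uniform distribution on dense arms has second-moment matrix $\frac d{d-1}(I-\frac1d\mathbf 1\mathbf 1^\top)+\frac1d\mathbf 1\mathbf 1^\top\succeq I$. Hence $C_{\min}\ge1$. Each $F_\pi+F_{\pi'}$ lies in the span of $\mathbf 1$ and three coordinate vectors. The projection of a zero-sum sign vector onto this span has squared norm at most $3+9/(d-3)\le4$. Hence $K_x\le(2+1)^2=9$.

Let $\varepsilon=1/(4\sqrt B)\in[d^{-1/2},1/4]$, and define

$$
\theta_0=-\frac{\mathbf 1}{2\sqrt d}-\frac{e_d}8,\qquad\theta_a=\theta_0+\varepsilon e_a\quad(1\le a<d).
$$

Dense arms have entries at most $5/4$ in absolute value. Their mean rewards therefore lie in $[-1,0]$ on all these instances, and are at most $-11/32$ under $\theta_0$. All the instances are admissible, and $\theta_0$ is $\frac18$-separated.

Under $\theta_0$ the zero arm is optimal. The gap $\Delta(x)$ of every arm satisfies $\|x\|_2^2/(d-1)\le4\Delta(x)$. For a dense arm this follows from $(d+1)/(d-1)\le11/8$. For a coordinate vector it follows from $1/(d-1)\le2/\sqrt d$.

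Suppose the regret on $\theta_0$ is at most $B$. Averaging over $a<d$ gives

$$
\frac1{d-1}\sum_{a<d}\mathbb E_{\theta_0}\sum_t\varepsilon^2x_{t,a}^2\le4\varepsilon^2B=\frac14 .
$$

Let $W_a$ be the fraction of rounds in which $e_a$ is played. By (3), the average of $\mathbb E_{\theta_a}W_a$ is at most $\frac1{d-1}+\frac14\le\frac12$.

Under $\theta_a$, the arm $e_a$ has mean reward at least $\varepsilon/2$, and every other arm has mean reward at most zero. So some $\theta_a$ has regret at least $\varepsilon T/4=T/(16\sqrt B)$. ∎
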